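# CERTIFIED DECISION TRANSFER AT EVERY CUTOFF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team replacing a screening model must choose a cutoff for the new score and justify that choice before current cases are labeled. Certified Rate Matching (C-RM) supplies such a justification from historical positives and unlabeled traffic, but only for one cutoff frozen on separate data. We remove this restriction. *Certified Cutoff Search* (CCS) controls erroneous approval simultaneously over all cutoffs and all $F_\beta$ objectives. At the same error level, and on every dataset, it retains every approval of either C-RM gate. For each instance and cutoff, we determine up to universal constants how many positive and unlabeled examples certification requires, apart from an iterated-logarithmic search term. This term is zero when the workload does not grow, and we prove that it cannot be removed in general. When the candidate's precision is monotone in its cutoff, two sign tests within CCS are optimal up to constants on each instance, even against procedures that choose cutoffs adaptively. Under a workload cap, they attain the exact leading constant. In an explicit family, search lowers the unlabeled sample requirement from order $\epsilon^{-2}$ to a quantity independent of the recall gain $\epsilon$.

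## 1 INTRODUCTION

Suppose a review team has a deployed rule, a new scoring model, an archive of confirmed positives, and a sample of unlabeled current traffic. It wants an operating point at which the new model is demonstrably better. Anonymous (2027) formalize this task as certified decision transfer. Their method, C-RM, spends one window of traffic to match the deployed rule's selection count, freezes the resulting cutoff, and tests it on independent data. If capture rates on positives are stable, their Theorem 1 bounds by $\delta$ the probability of approving a policy that fails to improve some $F_\beta$.

That theorem gives the team one attempt. It does not cover a second cutoff, or a cutoff tuned on the certification data. It also does not say how much data an approval needs. These limits matter because the matched cutoff can be very hard to certify when a stricter cutoff of the same model is easy.

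We give a certificate for the whole family of cutoffs. It splits an improvement into two claims: recall grows by more than some factor $\lambda\ge1$, and workload grows by less than that factor. Searching over the cutoff with $\lambda$ fixed needs no multiplicity correction, and neither does searching over $\lambda$ with the cutoff fixed. Only the joint search has a cost, and we identify its order.

The paper makes three contributions.

- **A simultaneous certificate containing C-RM.** CCS is valid over all cutoffs and all $\beta>0$, and needs no matching window. If it is given the cutoff frozen by C-RM, it approves that cutoff whenever the direct-cell or the factorized gate does (Theorem 1).
- **Matching bounds on the evidence.** We bound the two sample sizes that CCS needs at each cutoff. Lower bounds match on every instance with reference workload at most $1/2$, except for an iterated logarithm that is itself necessary in the worst case (Theorems 1 and 2).
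- **Optimality against adaptive choice.** Under monotone precision, no valid procedure reliably finds an improving cutoff with less than a constant fraction of the data CCS needs (Theorem 3). Under a workload cap we obtain a sharp threshold with no shape assumption (Proposition 1).

## 2 RELATED WORK

**Certified replacement.** The problem, the stability assumption, the population margin, and the use of paired disagreements for this task come from Anonymous (2027). Their Theorem 1 and Proposition 1 follow from parts (a) and (b) of our Theorem 1. Their extension to several policies uses a Bonferroni correction. Liu et al. (2026) give upper and lower bounds for certifying selective risk under covariate shift, and Wang (2026) studies instance-optimal sequential certification from logged interactions. Our data are positives and unlabeled cases, and our comparison ranges over a continuum of policies.

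**Risk control after threshold selection.** Bates et al. (2021) use monotonicity to turn pointwise tests into a valid threshold choice. We apply that idea to the paired sign test of McNemar (1947). Learn then Test handles general finite families through multiple testing (Angelopoulos et al., 2021). The closest simultaneous result is that of Nguyen et al. (2024), who give uniform bands for monotone risks and their combinations. Their finite-sample band has fixed width, and their variance-adaptive bands are asymptotic. Our band holds in finite samples and shrinks with the disagreement probability, which is needed to meet our lower bounds.

**Exact tests and confidence bands.** Gaffke (2005) proposed a Dirichlet test for a nonnegative mean, and Vlassis and Thomas (2026) proved it valid. Ming et al. (2026) study its efficiency, and Abraham (2026) gives an algorithm for discrete data. We use this test unchanged at one fixed cutoff, after linearizing a ratio as in Fieller (1954). Our contribution there is its comparison with C-RM, through the log-concave form of Grünbaum's inequality (Lovász & Vempala, 2007). Dyadic blocks and iterated-logarithmic corrections are standard for confidence bands (Howard et al., 2021; Dümbgen & Wellner, 2023). We index the blocks by the *imbalance* between the two disagreement cells, so the search is cheap near a matched workload.

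**Lower bounds for search.** Our converses use classical two-point and mixture arguments (Tsybakov, 2009). Iterated-logarithmic costs of an unknown scale go back to Farrell (1964) and Spokoiny (1996). The max–min form in Proposition 1 parallels that of Degenne and Koolen (2019) for problems with several correct answers.

## 3 CUTOFF-SEARCH SETUP AND METHOD

A case is summarized by $Z=(R,s)\in\{0,1\}\times[0,1]$, where $R$ is the reference decision and $s$ is the candidate score. Both models are fixed independently of the certification data. A cutoff $t\in(0,1)$ defines the policy $S_t=\mathbf 1[s\ge t]$. We observe two independent i.i.d. samples: $m$ source positives with law $P_+$, and $n$ unlabeled target cases with law $Q$. The target prevalence $q>0$ is unknown.

Write $g_R,g_t$ for the selection probabilities of $R,S_t$ under $P_+$, and $\mu_R,\mu_t$ for those under $Q$. The source disagreement probabilities are
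$$u_t=P_+(S_t=1,R=0),\qquad v_t=P_+(S_t=0,R=1),$$
and $u_t^Q,v_t^Q$ are their target counterparts. An instance is *stable at $t$* if $g_R$ and $g_t$ are also the capture rates on target positives. It is *stable* if this holds at every $t$.

**The improvement margin.** Under stability at $t$, we have $F_{\beta,S_t}=(1+\beta^2)qg_t/(\beta^2q+\mu_t)$, and likewise for $R$. Hence $F_{\beta,S_t}-F_{\beta,R}$ has the sign of
$$\beta^2q(g_t-g_R)+(\mu_Rg_t-g_R\mu_t).\tag{1}$$
Both terms are positive when the margin
$$\Gamma_t=\mu_Rg_t-g_R\max\{\mu_R,\mu_t\}$$
is positive. In turn, $\Gamma_t>0$ if, for some $\lambda\ge1$, both of these claims hold:
$$\mathsf G(t,\lambda):\ g_t>\lambda g_R,\qquad\qquad \mathsf W(t,\lambda):\ \mu_t<\lambda\mu_R.\tag{2}$$
The first claim concerns only the source, and the second only the target.

**The fixed-cutoff gates.** C-RM forms one-sided Clopper–Pearson bounds at level $\delta/6$, denoted by underlines and overlines. It approves its frozen cutoff if $\underline\mu_R\,\underline\Delta>\overline g_R\,\overline\Delta$. The direct-cell gate takes
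$$\underline\Delta=\underline u-\overline v,\qquad \overline\Delta=\max\{0,\overline u^Q-\underline v^Q\}.$$
The factorized gate bounds $d=u+v$ and, conditionally on the disagreement count, $\theta=u/d$. It requires $\underline\theta>1/2$ and takes
$$\underline\Delta=\underline d(2\underline\theta-1),\qquad \overline\Delta=\max\{0,\overline d^Q(2\overline\theta^Q-1)\}.$$

**Three tests of the claims.** In either sample, let $A_t$, $B_t$ and $C_t$ count the cases selected by both policies, by $S_t$ only, and by $R$ only. Let $K=A_t+C_t$, and let $N\in\{m,n\}$ be the sample size. Claims $\mathsf G$ use source counts and claims $\mathsf W$ use target counts.

*Sign test (any $t$, with $\lambda=1$).* Put $p(B,C)=\Pr\{\mathrm{Bin}(B+C,\frac12)\ge B\}$. Accept $\mathsf G(t,1)$ if $p(B_t,C_t)\le\delta/6$. Accept $\mathsf W(t,1)$ if $p(C_t,B_t)\le\delta/6$.

*Anchor test (one cutoff $t_0$, any $\lambda$).* The optional anchor $t_0$ is chosen independently of both samples, and we condition on it. Using the counts at $t_0$, let $D=(D_A,D_B,D_C,D_0)$ be Dirichlet with parameters
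$$(A,B,C+1,m-A-B-C)\ \text{ for the source},\qquad (A,B+1,C,n-A-B-C)\ \text{ for the target}.$$
A zero parameter gives a zero coordinate. Put
$$f_\lambda(D)=D_B-D_C-(\lambda-1)(D_A+D_C).$$
Accept $\mathsf G(t_0,\lambda)$ if $\Pr_D(f_\lambda\le0)\le3\delta/10$. Accept $\mathsf W(t_0,\lambda)$ if $\Pr_D(f_\lambda\ge0)\le3\delta/10$. This test and its analysis apply to any fixed binary policy, including a cutoff with a frozen tie rule.

*Band test (any $t$, any $\lambda$).* Let $\ell_0=\log(500/\delta)$ and define
$$\ell(b,c)=\ell_0+2\log\!\big(2+\log_2(1+|\sqrt b-\sqrt c\,|)\big),$$
$$w(b,c)=4\sqrt{\max\{b,c\}\,\ell(b,c)}+2\ell(b,c),\qquad w_0(k)=2\sqrt{k\ell_0}+\ell_0 .$$
The confidence set for the expectations of $(B_t,C_t,K)$ is
$$\mathcal C_t=\big\{(b,c,k)\in[0,N]^3:\ \max\{|B_t-b|,|C_t-c|\}\le w(b,c),\ \ |K-k|\le w_0(k)\big\}.$$
Accept $\mathsf G(t,\lambda)$ if $b-c>(\lambda-1)k$ throughout the source set. Accept $\mathsf W(t,\lambda)$ if $b-c<(\lambda-1)k$ throughout the target set.

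**Search and deployment.** CCS returns the set $\widehat T$ of cutoffs $t$ such that, for some $\lambda\ge1$, each claim in (2) is accepted by at least one test. Any member of $\widehat T$ may be deployed, however it is chosen. The reference stays in place if $\widehat T$ is empty.

## 4 VALIDITY AND SAMPLE-COMPLEXITY ANALYSIS

We define the evidence a cutoff requires, state the certificate, and then turn to optimality. All proofs are in Appendix A.

### 4.1 What a cutoff costs to certify

For a cutoff with $\Gamma_t>0$, define
$$\kappa_t=\max\Big\{1,\frac{\mu_t}{\mu_R}\Big\},\qquad \varepsilon_t=1-\frac{\kappa_tg_R}{g_t},\qquad \varepsilon_t^Q=1-\frac{\mu_tg_R}{\mu_Rg_t}.$$
Here $\varepsilon_t^Q$ is the relative gain in precision, and $\varepsilon_t$ is the smaller of the relative gains in precision and recall. Thus $0<\varepsilon_t\le\varepsilon_t^Q\le1$. Set
$$m_t^\star=\frac{\kappa_tu_t}{(\varepsilon_tg_t)^2},\qquad n_t^\star=\frac{u_t^Q}{\kappa_t(\mu_R\varepsilon_t^Q)^2}+\frac1{\mu_R\varepsilon_t^Q},\qquad \omega_t=\frac{\kappa_t-1}{\varepsilon_t}.\tag{3}$$
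The first two quantities will be the sample requirements. The third compares the growth in workload with the gain. If $\mu_t\le\mu_R$, then $\omega_t=0$ and $m_t^\star=u_t/(g_t-g_R)^2$.

### 4.2 When the search approves a cutoff

**Theorem 1 (simultaneous certificate).** There is a universal constant $c_\star$ such that the following hold for every instance, all $m,n\ge1$, and all $\delta\in(0,1)$.

**(a) Validity.** With probability at least $1-\delta$, every $t\in\widehat T$ has $\Gamma_t>0$. Consequently,
$$\Pr\big(\exists\,t\in\widehat T,\ \exists\,\beta>0:\ \text{the instance is stable at }t\text{ and }F_{\beta,S_t}\le F_{\beta,R}\big)\le\delta.$$

**(b) Containment.** On every dataset, if either C-RM gate approves $t_0$ at level $\delta$, then $t_0\in\widehat T$.

**(c) Power.** With probability at least $1-\delta/15$, the set $\widehat T$ contains every $t$ with $\Gamma_t>0$ for which
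$$m\ge c_\star m_t^\star L_t\quad\text{and}\quad n\ge c_\star n_t^\star L_t,\qquad\text{where}\quad L_t=\log(e/\delta)+\log\log(e+\omega_t).\tag{4}$$
On the same event, the iterated logarithm may be omitted for every cutoff that selects no more of the observed target sample than $R$ does.

The last sentence covers rate matching performed on the certification sample itself. A separate matching window is therefore unnecessary for validity, and reusing the sample costs at most a constant factor.

Part (b) is possible because C-RM does not use its full budget. The proof shows that either gate has error at most $(e-1)\delta/3<0.58\,\delta$. The remainder pays for all the other cutoffs.

### 4.3 Why less evidence cannot suffice

A *procedure* is any possibly randomized map from the two samples to a set of cutoffs. It is *$\delta$-valid* if, on every stable instance, it has probability at most $\delta$ of returning a cutoff that fails to improve some $F_\beta$. A valid procedure may be tailored to a particular instance or cutoff.

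**Theorem 2 (lower bounds).** Let $\delta<1/4$.

**(a) Each instance and cutoff.** Take a stable instance with $\mu_R\le1/2$ and a cutoff with $\Gamma_t>0$. If a $\delta$-valid procedure approves $t$ with probability at least $1-\delta$, then
$$m\ge\frac{m_t^\star}{12}\log\frac1{4\delta},\qquad n\ge\frac{n_t^\star}{144}\log\frac1{4\delta}.$$

**(b) The cost of search.** Choose either sample, let $N_t^\star$ denote its requirement in (3), and give it size $N=4^J$ for an integer $J\ge3$. There are $J$ stable instances, each having a cutoff with
$$\Gamma_t>0,\qquad \omega_t\le6\cdot2^J,\qquad N\ge\tfrac1{72}N_t^\star\log J,$$
such that every $\delta$-valid procedure returns a nonempty set with probability at most $\delta+J^{-1/4}$ on at least one of them. This holds for any size of the other sample.

Thus the iterated logarithm in (4) cannot be replaced, for either sample, by a nondecreasing function of $\omega_t$ of smaller order. This remains true if the procedure only has to find one improving cutoff.

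### 4.4 When two sign tests are enough

Theorem 2(a) concerns a specified cutoff. A procedure might do better by pooling evidence across cutoffs and returning a random one. We rule this out when the candidate has *monotone precision*:
$$g_t\mu_{t'}\le g_{t'}\mu_t\qquad\text{whenever }t<t'.\tag{5}$$
This is weaker than the nonincreasing marginal precision considered in Proposition D.2 of Anonymous (2027). Define
$$h_t=\big(\sqrt{u_t}-\sqrt{v_t}\big)_+^2,\qquad h_t^Q=\Big(\sqrt{v_t^Q}-\sqrt{u_t^Q}\Big)_+^2,\qquad I=\sup_t\min\{mh_t,\,nh_t^Q\}.$$
Call an instance *atomless* if $s$ has no atoms under $P_+$ or $Q$.

**Theorem 3 (instance optimality of the search).** Let $\delta<1/4$.

**(a)** On any instance with $I\ge6\log(3/\delta)$, the two sign tests alone approve some cutoff with probability at least $1-\delta$.

**(b)** Take an atomless stable instance satisfying (5) and $\mu_R\le1/2$. If some $\delta$-valid procedure returns a nonempty set with probability at least $1-\delta$, then $I\ge\frac16\log\frac1{4\delta}$.

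The quantity $I$ scales linearly with $(m,n)$. So for $\delta\le1/10$, whenever any valid procedure succeeds on such an instance, CCS succeeds with a universal multiple of its data. No iterated logarithm appears.

The sign tests also certify that the workload falls. Call a procedure *cap-valid* if, on every stable instance, with probability at least $1-\delta$ all its cutoffs satisfy $g_t>g_R$ and $\mu_t\le\mu_R$. The two sign tests form a cap-valid procedure. For $b>c$ let
$$\Phi(b,c)=b\log\frac{2b}{b+c}+c\log\frac{2c}{b+c},$$
and let $\Phi(b,c)=0$ otherwise.

**Proposition 1 (sharp threshold under a workload cap).** Fix an atomless stable instance. Let $\delta\to0$ with $m/\log(1/\delta)\to x$ and $n/\log(1/\delta)\to y$, where $0<x,y<\infty$. Put
$$\Lambda=\sup_t\min\{x\,\Phi(u_t,v_t),\ y\,\Phi(v_t^Q,u_t^Q)\}.$$
If $\Lambda>1$, the sign tests approve some cutoff with probability tending to one. If $\Lambda<1$, every cap-valid procedure does so with probability tending to zero.

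**Scope of the guarantees.** Condition (5) is never used for validity. Stability is needed only for the reference and the deployed cutoff. For an approval by both sign tests, it suffices that a positive source recall gain remains positive on the target. The constant $c_\star$ is not optimized, and the guarantees concern population performance.

## 5 A WORKED COMPARISON

Fix $0<\epsilon\le1/8$. Let $X$ be uniform on $(0,1)$ in the target and let $s=1-X$. The positives are the cases with $X<1/8$, and $P_+$ is uniform on that interval. The reference selects
$$X\in\big(\tfrac\epsilon8,\tfrac18\big)\cup\big(\tfrac{7-\epsilon}8,1\big),$$
so $\mu_R=1/4$ and $g_R=1-\epsilon$.

The population-matched cutoff selects $X\le1/4$. It has $\varepsilon_t^Q=\epsilon$ and $u_t^Q\ge1/8$, so $n_t^\star\ge2\epsilon^{-2}$. By Theorem 2(a), *any* valid test that approves this cutoff with probability $1-\delta$ needs
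$$n\ge\frac1{72\,\epsilon^2}\log\frac1{4\delta},$$
even with unlimited source positives. Sharper confidence intervals at that cutoff cannot avoid this cost.

The cutoff selecting $X\le1/8$ has $h_t=\epsilon$ and $h_t^Q=(\sqrt{1+\epsilon}-\sqrt\epsilon)^2/8\ge1/16$. By Theorem 3(a), CCS approves a replacement with probability at least $1-\delta$ once
$$m\ge6\epsilon^{-1}\log(3/\delta),\qquad n\ge96\log(3/\delta).$$
It needs no advance knowledge of that cutoff, and the saving in unlabeled data is unbounded as $\epsilon\to0$.

## 6 CONCLUSION

The operating point of a replacement model can be chosen and certified on the same data, with no increase in the error level and no loss of C-RM's approvals. The evidence required is given by (3), together with an iterated logarithm that arises only when workload expands. For candidates with monotone precision, a scan with two sign tests is optimal up to constants among all valid procedures.

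## A SUPPORTING RESULTS AND PROOFS

The symbol $\lesssim$ hides only universal constants, and $\mathbf e_z$ is the point mass at $z$. Besides the inequalities of Bernstein and Doob, we use four known results.

**(R1)** (Vlassis & Thomas, 2026.) Let $\xi_1,\dots,\xi_N\ge0$ be independent with means at most one. Let $(U_0,\dots,U_N)$ be an independent $\mathrm{Dirichlet}(1,\dots,1)$ vector. Then $G=\Pr_U(\sum_{i=1}^NU_i\xi_i\le1)$ satisfies $\Pr(G\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.

**(R2)** (Lovász & Vempala, 2007.) Under a log-concave law, every closed half-space containing the mean has probability at least $1/e$.

**(R3)** (Massart, 1990.) The empirical distribution function of $N$ i.i.d. observations is uniformly within $\sqrt{x/(2N)}$ of the true one with probability at least $1-2e^{-x}$.

**(R4)** (Tsybakov, 2009, Section 2.4.) For laws $\Pi,\Pi'$ with affinity $\rho=\int\sqrt{d\Pi\,d\Pi'}$ and any event $E$,
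$$\Pi(E^c)+\Pi'(E)\ge\tfrac12\rho^2\ge\tfrac12e^{-\mathrm{KL}},$$
where the divergence may be taken in either direction.

### A.1 The confidence band

Fix one sample and let $(b_t,c_t,k)$ be the expectations of $(B_t,C_t,K)$. For a pair $(b,c)$, write $\zeta=\sqrt b-\sqrt c$ and $M=\max\{\sqrt b,\sqrt c\}$. Then
$$|\zeta|\le M,\qquad M|\zeta|\le|b-c|\le2M|\zeta|.\tag{6}$$

**Lemma A.1 (coverage).** With probability at least $1-\delta/30$, we have $(b_t,c_t,k)\in\mathcal C_t$ for all $t$.

*Proof.* Consider the counts of a nested family of threshold sets, each with expected count at most $V$. We claim that, with probability at least $1-2e^{-x}$, every count is within
$$2\sqrt{Vx}+x/3\tag{7}$$
of its expectation.

By the quantile transform, it suffices to treat the number $\mathcal N(y)$ of $N$ uniform variables in $[0,y]$, for $y\le V/N$. If $V/N>1/2$, use (R3). Otherwise use the martingale $(\mathcal N(y)-Ny)/(1-y)$. Its value at $V/N$ is a sum of independent centered variables bounded by one in absolute value, with total variance at most $2V$. Doob's inequality with Bernstein's moment generating function bound gives (7).

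Now group the cutoffs by the sign of $\zeta_t$ and by an index $i\ge0$. Set $i=0$ if $|\zeta_t|<1$, and otherwise let $2^{i-1}\le|\zeta_t|<2^i$. Since $b_t$ and $c_t$ move in opposite directions,
$$|\sqrt{b_t}-\sqrt{b_{t'}}|+|\sqrt{c_t}-\sqrt{c_{t'}}|=|\zeta_t-\zeta_{t'}|.$$
Within a group, the right side is at most $\max\{1,M_t\}$. So the supremum $V$ of $M^2$ over the group satisfies $\sqrt V\le2M_t+1$ for each member $t$.

Apply (7) to both disagreement counts in each group, with $x=\ell_0+2\log(i+1)$. This value is at most $\ell=\ell(b_t,c_t)$. Since $\ell>6$, the resulting deviation is at most
$$2(2M_t+1)\sqrt\ell+\ell/3\le w(b_t,c_t).$$
Also apply (7) to $K$, with $x=\ell_0$. The total failure probability is at most $(8\pi^2/6+2)\delta/500<\delta/30$. ∎

**Lemma A.2 (diameter).** If $(b,c,k)$ and $(b',c',k')$ lie in $\mathcal C_t$, then $|b-b'|+|c-c'|\lesssim w(b,c)$ and $|k-k'|\lesssim w_0(k)$.

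*Proof.* Let $\bar M=\max\{M,M'\}$ and $\bar\ell=\max\{\ell,\ell'\}$. Both $|b-b'|$ and $|c-c'|$ are at most $E=8\bar M\sqrt{\bar\ell}+4\bar\ell$. Thus $|M^2-M'^2|\le E$, and
$$|M-M'|\le\min\{\bar M,E/\bar M\}\le12\sqrt{\bar\ell}.$$
If $M'\le12\sqrt{\bar\ell}$, then $|\zeta'|\le12\sqrt{\bar\ell}$. Otherwise $\bar M\le2M'$, and (6) gives
$$|\zeta'|\le(2M|\zeta|+2E)/M'\le4|\zeta|+33\sqrt{\bar\ell}.$$
In both cases $1+|\zeta'|\le34\sqrt{\bar\ell}\,(1+|\zeta|)$. Therefore
$$\bar\ell\le\ell+2\log\big(1+\log_2(34\sqrt{\bar\ell})\big),$$
which forces $\bar\ell\lesssim\ell$. It follows that $\bar M\lesssim M+\sqrt\ell$ and $E\lesssim w(b,c)$.

For the last coordinate, the first step of this argument gives $|\sqrt k-\sqrt{k'}|\lesssim\sqrt{\ell_0}$, and the claim follows. ∎

### A.2 A half-space inequality

**Lemma A.3 (log-concave covering).** Let $D$ be log-concave and supported in a compact convex set $\mathcal K$. Let $H_1,\dots,H_r$ be closed half-spaces with $\Pr(D\notin H_i)\le\alpha<1/e$. If an affine function $f$ is positive on $\mathcal K\cap\bigcap_iH_i$, then $\Pr(f(D)\le0)\le(e-1)\alpha$.

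*Proof.* Take any $y$ with $a=\Pr(f(D)\le y)>e\alpha$. The law of $D$ given $f(D)\le y$ is log-concave. Let $z\in\mathcal K$ be its mean. If $z\notin H_i$, some closed half-space contains $z$ and is disjoint from $H_i$. Then (R2) gives $\Pr(D\notin H_i)\ge a/e>\alpha$, a contradiction. Hence $z$ lies in every $H_i$, and $y\ge f(z)>0$.

If $f(D)$ is constant, this shows that the constant is positive. Otherwise apply (R2) to the conditional law and the half-space $\{f\ge f(z)\}$, obtaining $\Pr(f(D)\le0)\le a(1-1/e)$. A nonconstant log-concave variable has a continuous distribution, so we may let $a$ decrease to $e\alpha$. ∎

### A.3 Proof of Theorem 1

**Part (a).** Suppose a family of events is monotone in a real index and each event has probability at most $\alpha$. Then their union has probability at most $\alpha$, by continuity of measure. We use this fact twice.

For a fixed false claim, the sign test errs with probability at most $\delta/6$, as one sees by conditioning on $B_t+C_t$. The function $p(B,C)$ is nonincreasing in $B$ and nondecreasing in $C$. So the acceptance events are monotone in $t$, and the bound $\delta/6$ covers all false claims on one sample.

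If $\mathsf G(t_0,\lambda)$ is false, then $\xi=1-R+S_{t_0}/\lambda$ is nonnegative with source mean at most one. It vanishes on the reference-only cell. Summing the Dirichlet weights within cells identifies the statistic in (R1) with $\Pr_D(f_\lambda\le0)$. For a false $\mathsf W(t_0,\lambda)$, use $\xi=1+\lambda R-S_{t_0}$, which vanishes on the candidate-only cell. The acceptance events are monotone in $\lambda$, so the anchor test errs with probability at most $3\delta/10$ per sample.

On the event of Lemma A.1, the band test accepts no false claim. The probability of accepting any false claim is therefore at most $2(\frac16+\frac3{10}+\frac1{30})\delta=\delta$. Now apply (2) and (1).

**Part (b).** Suppose that a C-RM gate approves. Then $\underline\mu_R>0$, and $\overline g_R>0$ always holds. We can thus choose $\lambda>1$ with
$$\overline\Delta/\underline\mu_R<\lambda-1<\underline\Delta/\overline g_R.\tag{8}$$
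Put $\alpha=\delta/6$. With $j$ successes in $N$ trials, the lower Clopper–Pearson bound is the $\alpha$-quantile of $\mathrm{Beta}(j,N-j+1)$. The upper bound is the $(1-\alpha)$-quantile of $\mathrm{Beta}(j+1,N-j)$. Zero parameters give point masses at the endpoints.

For the source Dirichlet vector,
$$D_B\sim\mathrm{Beta}(B,m-B+1),\quad D_C\sim\mathrm{Beta}(C+1,m-C),\quad D_A+D_C\sim\mathrm{Beta}(K+1,m-K),$$
$$\frac{D_B}{D_B+D_C}\sim\mathrm{Beta}(B,C+1),\qquad D_B+D_C\sim\mathrm{Beta}(B+C+1,m-B-C).$$
The last law is stochastically larger than the one defining $\underline d$. Hence each of the following linear inequalities fails with $D$-probability at most $\alpha$:
$$D_A+D_C\le\overline g_R;\qquad D_B\ge\underline u,\quad D_C\le\overline v;\qquad D_B+D_C\ge\underline d,\quad D_B\ge\underline\theta(D_B+D_C).$$
The first inequality, together with the pair belonging to the approving gate, gives $f_\lambda\ge\underline\Delta-(\lambda-1)\overline g_R$. This is positive by (8). A Dirichlet law with integer parameters is log-concave on its supporting face. So Lemma A.3 yields
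$$\Pr\nolimits_D(f_\lambda\le0)\le(e-1)\delta/6<3\delta/10.$$

For the target vector, the extra unit belongs to cell $B$. The inequalities are now
$$D_A+D_C\ge\underline\mu_R;\qquad D_B\le\overline u^Q,\quad D_C\ge\underline v^Q;\qquad D_B+D_C\le\overline d^Q,\quad D_B\le\overline\theta^Q(D_B+D_C).$$
Each sum or ratio here has exactly the Beta law that defines its bound, so each inequality fails with probability at most $\alpha$. The relevant three give $-f_\lambda\ge(\lambda-1)\underline\mu_R-\overline\Delta>0$ on the simplex. Lemma A.3 yields $\Pr_D(f_\lambda\ge0)\le(e-1)\delta/6$.

Both claims are accepted, so $t_0\in\widehat T$. Running the anchor argument of part (a) at level $(e-1)\delta/6$ also bounds the error of C-RM by $(e-1)\delta/3$.

**Part (c).** Work on the event that Lemma A.1 holds for both samples. Fix $t$ with $\Gamma_t>0$ and drop it from most subscripts. Put
$$\lambda=\kappa(1+\varepsilon/2),\qquad \gamma^P=\varepsilon g_t=g_t-\kappa g_R,\qquad \gamma^Q=\kappa\mu_R\varepsilon^Q.$$
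Since $g_R/g_t\le1/\kappa$, we have $\kappa\mu_R(\varepsilon^Q-\varepsilon)\le\kappa\mu_R-\mu_t$. Hence
$$g_t-\lambda g_R\ge\gamma^P/2,\qquad \lambda\mu_R-\mu_t\ge\kappa\mu_R(\varepsilon^Q-\varepsilon/2)\ge\gamma^Q/2.\tag{9}$$

We treat the two samples together. Set $(\gamma,V)=(\gamma^P,u)$ for the source and $(\gamma,V)=(\gamma^Q,u^Q+\gamma^Q)$ for the target. In both cases the requirement in (3) is $N^\star=\kappa V/\gamma^2$. The true expected counts satisfy
$$\max\{b,\ c,\ N\gamma,\ (\lambda-1)k\}\le NV\le\max\{b,c\}+N\gamma,\qquad |b-c|\le(1+\omega)N\gamma.\tag{10}$$
For the source, this follows from $\max\{\gamma^P,(\lambda-1)g_R\}\le g_t-g_R=u-v$ and $g_t-g_R=\gamma^P+(\kappa-1)g_R$. For the target, it follows from $(\mu_R-\mu_t)_+\le\gamma^Q$ and $(\mu_t-\mu_R)_+=(\kappa-1)\mu_R\le\min\{u^Q,\omega\gamma^Q\}$.

Let $\nu=N/N^\star$. By (6), (10) and $\kappa\le1+\omega$,
$$\zeta^2=\nu\kappa\,\frac{NV\zeta^2}{(N\gamma)^2}\le\nu\kappa\left[\frac{(b-c)^2}{(N\gamma)^2}+\frac{|b-c|}{N\gamma}\right]\le2\nu(1+\omega)^3.$$
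Thus $\ell=\ell(b,c)\lesssim L_t+\log(1+\nu)$.

By Lemma A.2, (10) and $\lambda\le3\kappa/2$, the contrast $b-c-(\lambda-1)k$ differs from its true value, anywhere on $\mathcal C_t$, by at most a universal multiple of
$$\sqrt{\kappa NV\ell}+\kappa\ell\le N\gamma\big(\sqrt{\ell/\nu}+\ell/\nu\big).\tag{11}$$
If $\nu\ge c_\star L_t$ and $c_\star$ is large enough, this difference is less than $N\gamma/2$. By (9), the band test accepts both claims.

For the last assertion, assume (4) without the iterated logarithm, and suppose that $B_t\le C_t$ in the target sample. If $\mu_t\le\mu_R$, then $\omega=0$ and there is nothing to prove. Otherwise, coverage gives $0<b-c\le2w(b,c)$ for the target. By (6), $\zeta\le\min\{M,2w/M\}\le12\sqrt\ell$, and the definition of $\ell$ then forces $\ell\lesssim\ell_0$.

By (11), for large $c_\star$ we obtain $\mu_t-\mu_R\le\gamma^Q/2$. Here $\varepsilon^Q=\varepsilon$, so $\kappa-1\le\kappa\varepsilon/2$. Therefore $\kappa\le2$ and $\omega\le1$, which gives $L_t\le2\log(e/\delta)$. Enlarging $c_\star$ completes the proof. ∎

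### A.4 Proof of Theorem 2

The first lemma lets us perturb the two sampling laws separately.

**Lemma A.4 (boundary alternatives).** Draw the samples from any laws $P',Q'$ on $\{0,1\}\times[0,1]$. A $\delta$-valid procedure returns a cutoff with $\Gamma_t(P',Q')\le0$ with probability at most $\delta$. A cap-valid procedure returns a cutoff with $g'_t\le g'_R$ or $\mu'_t\ge\mu'_R$ with probability at most $\delta$.

*Proof.* For $0<\eta<1/2$, form a stable instance with prevalence $\eta^2$, positive-class law $(1-\eta)P'+\eta\mathbf e_{(1,0)}$, and negative-class law $(1-\eta)Q'+\eta\mathbf e_{(0,1)}$.

If $\Gamma_t(P',Q')\le0$, then $g'_t\le g'_R$ or $\mu'_Rg'_t\le g'_R\mu'_t$. In the first case the new instance has $g_t<g_R$, so (1) is negative for large $\beta$. In the second case its value of $\mu_Rg_t-g_R\mu_t$ is
$$(1-\eta^2)\Big[(1-\eta)^2\mu'_Rg'_t-\big((1-\eta)g'_R+\eta\big)\big((1-\eta)\mu'_t+\eta\big)\Big]<0,$$
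so (1) is negative for small $\beta$. Similarly, $\mu'_t\ge\mu'_R$ gives $\mu_t-\mu_R\ge(1-\eta^2)\eta-\eta^2>0$.

The event in each statement therefore has probability at most $\delta$ under the new instance. As $\eta\to0$, the law of the samples converges in total variation to that under $(P',Q')$. ∎

**Lemma A.5 (removing a positive mean).** Let $f$ take values in $[-1,1]$, with mean $a>0$ and second moment $\sigma^2$ under $\Pi$. There is a law $\Pi'$ with $\mathbb E_{\Pi'}f\le0$ such that

1. $\mathrm{KL}(\Pi\|\Pi')\le a^2/\sigma^2$, if $\sigma^2\ge2a$;
2. $\mathrm{KL}(\Pi\|\Pi')\le6a^2/(\sigma^2+a)$, if $f(z)\le-1/2$ at some point $z$.

*Proof.* For the first claim, put $\tau=a/\sigma^2\le1/2$ and $d\Pi'/d\Pi=(1-\tau f)/(1-\tau a)$. The new mean is zero. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, the divergence is at most $\tau^2\sigma^2=a^2/\sigma^2$.

This also proves the second claim when $\sigma^2\ge2a$. Otherwise take $\Pi'=(\Pi+2a\mathbf e_z)/(1+2a)$, whose divergence is at most $2a\le6a^2/(\sigma^2+a)$. ∎

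**Part (a).** Suppose that changing one sampling law makes $\Gamma_t\le0$. By Lemma A.4 and (R4), the size $N$ of that sample satisfies $N\cdot\mathrm{KL}\ge\log\frac1{4\delta}$, where KL is the divergence per observation in either direction. It remains to find changes with small divergence.

For the source, take $f=S_t/\kappa-R$. Its mean is $a=\varepsilon g_t/\kappa$, and making that mean nonpositive gives $\Gamma_t\le0$. We claim that $u/\kappa\le a+2\sigma^2$. If $\kappa\le2$, then $u/\kappa\le2u/\kappa^2\le2\sigma^2$. If $\kappa>2$, every negative value of $f$ is at most $-1/2$, so $u/\kappa=\mathbb Ef_+=a+\mathbb Ef_-\le a+2\sigma^2$. Since $f(1,0)=-1$, Lemma A.5(2) gives
$$\mathrm{KL}\le12\kappa a^2/u=12/m_t^\star.$$

For the target, put $r=g_R/g_t$ and $f=R-rS_t$. Its mean is $a=\mu_R\varepsilon^Q$, and again a nonpositive mean gives $\Gamma_t\le0$. We have $n_t^\star=(u^Q/\kappa+a)/a^2$ and $u^Q/\kappa\le\mu_R$. There are three cases.

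- If $r\ge1/2$, then $f(0,1)\le-1/2$ and $\sigma^2\ge u^Q/4$. Lemma A.5(2) gives $\mathrm{KL}\le24/n_t^\star$.
- If $r<1/2$ and $\varepsilon^Q\le1/8$, then $\sigma^2\ge\mu_R/4\ge2a$. Lemma A.5(1) gives $\mathrm{KL}\le4a^2/\mu_R\le8/n_t^\star$.
- If $\varepsilon^Q>1/8$, then $n_t^\star\le72/\mu_R$. The law $Q'=Q(\cdot\mid R=0)$ has $\mathbb E_{Q'}f\le0$ and $\mathrm{KL}(Q'\|Q)=-\log(1-\mu_R)\le2\mu_R\le144/n_t^\star$.

**Part (b).** Let $X\in(0,1)$, $s=1-X$ and $R=\mathbf 1[X\le1/2]$. When both samples are uniform, $\Gamma_t\le0$ for every $t$. Under these null laws, a valid procedure returns a nonempty set with probability at most $\delta$, by Lemma A.4.

For $j=1,\dots,J$, put $d_j=2^{-j-1}$. Let $\phi_j$ equal $1$ on the left half of $(\frac12+d_j,\frac12+2d_j)$, equal $-1$ on its right half, and vanish elsewhere. These intervals are disjoint. Define $\tau_j>0$ by
$$\tau_j^2d_j=\frac{\log J}{2N}.$$
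Then $2^{-J}\le\tau_j\le1/2$. For the source statement, give $P_+$ density $1+\tau_j\phi_j$ and keep $Q$ uniform. For the target statement, keep $P_+$ uniform and give $Q$ density $1-\tau_j\phi_j$. In both cases $Q\ge P_+/2$, so there is a stable instance with these laws and $q=1/2$.

Consider the cutoff selecting $X\le\frac12+\frac32d_j$. In both cases $g_R=\mu_R=1/2$ and $g_t-\mu_t=\tau_jd_j/2$. Moreover,
$$0\le\kappa-1\le3d_j,\qquad \varepsilon=\varepsilon^Q=\frac{\tau_jd_j}{2g_t},\qquad \max\{u,u^Q\}\le2d_j.$$
Hence $\omega_t\le6/\tau_j\le6\cdot2^J$, and both $m_t^\star$ and $n_t^\star$ are at most $36/(\tau_j^2d_j)=72N/\log J$.

Let $\mathcal L_j$ be the likelihood ratio of all the data under instance $j$ against the null. Under the null, disjoint supports give $\mathbb E\mathcal L_i\mathcal L_j=1$ for $i\ne j$, while $\mathbb E\mathcal L_j^2=(1+\tau_j^2d_j)^N\le\sqrt J$. The uniform mixture of the $J$ instances thus has $\chi^2$-divergence at most $J^{-1/2}$ from the null, and total variation distance at most $J^{-1/4}$. So the average probability of a nonempty output is at most $\delta+J^{-1/4}$. ∎

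### A.5 Optimality of the sign tests

For $\theta\in[1/2,1]$, Markov's inequality applied to the binomial likelihood ratio gives
$$p(B,C)\le(2\theta)^{-B}(2-2\theta)^{-C},\tag{12}$$
with $0^0=1$.

**Proof of Theorem 3(a).** Fix $t$ with $u>v$, and take $d=u+v$ and $\theta=u/d$. By (12),
$$\mathbb E\sqrt{p(B_t,C_t)}\le\Big[1-d+d\,\frac{\sqrt\theta+\sqrt{1-\theta}}{\sqrt2}\Big]^m=\Big[1-d+d\sqrt{1-\frac{h_t}{2d}}\Big]^m\le e^{-mh_t/4}.$$
The source test therefore fails at $t$ with probability at most $\sqrt{6/\delta}\,e^{-mh_t/4}$. The same argument applies to the target, with the two cells exchanged. Optimizing over $t$, the probability of no approval is at most $2\sqrt{6/\delta}\,e^{-I/4}$. This is at most $\delta$ when $I\ge6\log(3/\delta)$. ∎

**Proof of Theorem 3(b).** We construct one pair of laws under which all cutoffs fail together.

On an atomless instance, all selection probabilities extend continuously to $t\in[0,1]$, with $h_1=0$ and $h_0^Q=0$. So some $t^\circ\in[0,1]$ satisfies
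$$mh_{t^\circ}=nh_{t^\circ}^Q\le I.$$
If this common value is zero, set $(P',Q')=(P_+,Q)$. Otherwise $t^\circ$ is interior, and in each law we exchange the masses of the two disagreement cells at $t^\circ$. We keep the conditional law within each cell. A cell that had mass zero receives its new mass at $(1,0)$ or $(0,1)$, as appropriate.

On the source, this moves mass $u-v$ from scores at least $t^\circ$ to scores below $t^\circ$, and adds that mass to the reference's selections. On the target, it moves mass $v^Q-u^Q$ in the opposite direction. Whether or not an exchange was made,
$$g'_R\ge g_{t^\circ},\qquad \mu'_R\le\mu_{t^\circ},\qquad\text{and}\qquad g'_t\le g_t,\quad \mu'_t\ge\mu_t\ \text{ for all }t.$$
For $t\ge t^\circ$ we get $g'_t\le g_{t^\circ}\le g'_R$. For $t<t^\circ$, condition (5) gives
$$\mu'_Rg'_t\le\mu_{t^\circ}g_t\le g_{t^\circ}\mu_t\le g'_R\mu'_t.$$
Hence $\Gamma_t(P',Q')\le0$ for every $t$. By Lemma A.4, a nonempty output has probability at most $\delta$ under $(P',Q')$.

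The affinities per observation between the original and new laws are $1-h_{t^\circ}$ and $1-h_{t^\circ}^Q$. Note that $h_{t^\circ}^Q\le\mu_R\le1/2$, and that $1-h\ge4^{-h}$ on $[0,1/2]$. If $h_{t^\circ}\le1/2$, then (R4) gives
$$4\delta\ge(1-h_{t^\circ})^{2m}(1-h_{t^\circ}^Q)^{2n}\ge4^{-4I}\ge e^{-6I},$$
as required.

If $h_{t^\circ}>1/2$, keep $Q$ and use the source law $(P_++\mathbf e_{(1,0)})/2$ instead. Under it, $g_t\le1/2\le g_R$ for all $t$, and the divergence from $P_+$ is at most $\log2$. By Lemma A.4 and (R4), $m\log2\ge\log\frac1{4\delta}$. Since $I\ge m/2$, the claim follows. ∎

**Proof of Proposition 1.** When $B>C$, taking $\theta=B/(B+C)$ in (12) gives $p(B,C)\le e^{-\Phi(B,C)}$. The function $\Phi$ is continuous and homogeneous of degree one. If $\Lambda>1$, choose a cutoff at which both terms in the definition of $\Lambda$ exceed one. By the law of large numbers, both tests pass there with probability tending to one.

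Suppose that $\Lambda<1$. As above, there is $t^\circ\in[0,1]$ with
$$x\,\Phi(u_{t^\circ},v_{t^\circ})=y\,\Phi(v_{t^\circ}^Q,u_{t^\circ}^Q)\le\Lambda.$$
If this value is zero, leave both laws unchanged. Otherwise, define $P'$ and $Q'$ by rescaling the two disagreement cells at $t^\circ$ to have equal masses with the same total, treating empty cells as before. Then $\mathrm{KL}(P_+\|P')=\Phi(u_{t^\circ},v_{t^\circ})$ and $\mathrm{KL}(Q\|Q')=\Phi(v_{t^\circ}^Q,u_{t^\circ}^Q)$.

Let $E$ be the event that the output contains a cutoff $t\ge t^\circ$. Every such cutoff has $g'_t\le g'_R$, so Lemma A.4 bounds the probability of $E$ under $(P',Q)$ by $\delta$. Let $\mathcal S_m$ be the log-likelihood ratio of the source sample for $P_+$ against $P'$. Under the original instance, a change of measure gives
$$\Pr(E)\le\delta^{(1-\Lambda)/2}+\Pr\Big(\mathcal S_m>\frac{1+\Lambda}2\log\frac1\delta\Big).$$
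The summands of $\mathcal S_m$ are i.i.d. and almost surely bounded. Hence $\mathcal S_m/\log(1/\delta)$ converges in probability to a limit of at most $\Lambda$, and $\Pr(E)\to0$.

The same argument with $(P_+,Q')$ applies to the cutoffs $t\le t^\circ$, all of which have $\mu'_t\ge\mu'_R$. These two events cover every nonempty output. ∎
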